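\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sh}{sh}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\y}{{\bm y}}
\newcommand{\jj}{{\bm j}}

\title{On the Complexity of the Joint Distribution of an Arbitrary Subset\\ of the Eigenvalues of Gaussian, Wishart and Double Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing, to $b$ binary digits, the joint distribution of an arbitrary subset of $L$ ordered eigenvalues of $M\times M$ Gaussian, uncorrelated central Wishart, and null double Wishart matrices. The matrices are real, complex or quaternion, with integer exponents in the weight function. Let $g$ be the number of jumps larger than $1$ (larger than $2$ for real matrices) between consecutive retained indices. The joint density can be computed in time $(M/g)^g$, up to a polynomial factor. Conversely, for every subset, polynomially many evaluations of the density give the permanent of any $\{-1,0,1\}$ matrix with at most $g/2$ nonzero entries. The same holds for the joint tail probability, with $L/5$ in place of $g/2$. In the double Wishart case the reduction varies one of the two exponents. In particular, the density of every second eigenvalue of the Gaussian unitary ensemble is \#P-hard to compute to high precision. It has no $2^{o(M)}$ algorithm under the counting exponential time hypothesis, and it remains hard, under randomized reductions, at points drawn from the ensemble itself.
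\end{abstract}

\section{Introduction}

The ordered eigenvalues of Gaussian, Wishart and double Wishart matrices are the basic statistics of principal component analysis and of the multivariate analysis of variance. They also describe the subchannels of multiple antenna links and the energy levels of complex quantum systems \cite{Mui,Joh,Tel,For}. Their joint probability density function (p.d.f.) is an explicit product. When only some of them are of interest, the others must be integrated out under the ordering constraints.

For a single eigenvalue there are determinantal or Pfaffian formulas and efficient algorithms \cite{ZCW,Chi,Bor}. For large subsets the classical tool is integration over alternate variables, which applies to real matrices. It shows that, for suitable weights, every second eigenvalue of an orthogonal ensemble forms a symplectic ensemble \cite{MD,FR}. Forrester found an analogous identity for every $q$th point of ensembles with Dyson index $2/q$ \cite{For09}. An arbitrary subset was treated, for complex matrices, by Chiani and Zanella \cite{CZ}. They express its p.d.f.\ as the pseudo-determinant of a tensor, that is, as a sum of determinants, and they point out that the length of this sum can make it impractical. After their simplifications, $M!$ determinants are still needed for every second eigenvalue of an $M\times M$ matrix. It is natural to ask for which subsets a long sum can be avoided.

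The pseudo-determinant of \cite{CZ} is the mixed discriminant of the slices of the tensor. For general tensors it contains the permanent and is \#P-hard \cite{Val,Bar,Gur}. The closest result to ours is that of Celis et al.\ \cite{Cel}, who considered determinantal processes with a prescribed number of points in each cell of a partition. They showed that the problem is tractable for a bounded number of cells and hard in general. These lower bounds encode a counting problem in an arbitrary tensor or kernel. They do not apply to a fixed classical ensemble, where the only free data are the values of the retained eigenvalues, and where special identities do occur.

The purpose of this paper is to prove a lower bound for the classical ensembles themselves, valid for each subset separately. We consider real, complex and quaternion matrices in the null case, with integer exponents in the weight. Let $i_1<\dots<i_L$ be the retained indices, and let $g$ count the differences $i_{\ell+1}-i_\ell$ larger than $1$, or larger than $2$ for real matrices. Our results are the following.
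\begin{itemize}
\item Up to polynomial factors, the joint p.d.f.\ can be computed in time $(M/g)^g$, and the joint tail probability in time $(2M/L)^{O(L)}$. This part combines standard identities.
\item For every subset, the p.d.f.\ computes all $\{-1,0,1\}$ permanents with up to $g/2$ nonzero entries, and the tail probability those with up to $L/5$. This is the main result. For double Wishart matrices it requires one exponent of the weight to be part of the input.
\item Consequently, for fixed $q\ge2$ the p.d.f.\ of every $q$th eigenvalue is \#P-hard, except for real matrices with $q=2$. The joint tail probability of all the eigenvalues is also \#P-hard. These problems can be solved in time $2^{O(M)}$ and, under the counting exponential time hypothesis, not in time $2^{o(M)}$.
\item An algorithm that works for nine tenths of the spectra drawn from the ensemble gives a randomized algorithm that works at every point.
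\end{itemize}
The lower bounds concern the computation of $b$ digits at a cost polynomial in $b$, which is what a short exact formula provides. They do not exclude approximations with a cost polynomial in the inverse of the error. For mixed discriminants of positive semidefinite matrices, a randomized approximation of this kind is given in \cite{CL}.

Vectors and matrices are written in bold. We put $\Delta(\bm x)\triangleq\prod_{i<j}(x_i-x_j)$, and we denote by $\ind\{\cdot\}$ an indicator function, by $\langle\cdot,\cdot\rangle$ the scalar product, by $\Pf$ the Pfaffian and by $\per$ the permanent.

Section 2 states the two main theorems, and Section 3 proves the lower bound. Section 4 derives its consequences. Section 5 deals with correlated and noncentral complex Wishart matrices, and Section 6 concludes.

\section{Main results}

We consider ordered random variables $\lambda_1\ge\dots\ge\lambda_M$ with joint p.d.f.
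\begin{equation}\label{eq:jpdf}
f(\bm x)=K\,\Delta(\bm x)^\beta\prod_{i=1}^M w(x_i),
\end{equation}
where $K$ is a normalizing constant and $\beta=1,2,4$ for real, complex and quaternion matrices. Up to a scaling of the eigenvalues, the three cases are as follows \cite{For}.
\begin{enumerate}
\item Gaussian matrices: $w(x)=e^{-x^2/2}$ on $\mathbb R$.
\item Uncorrelated central Wishart matrices: $w(x)=x^ae^{-x}$ on $(0,\infty)$. With $\nu$ degrees of freedom, $a=\beta(\nu-M+1)/2-1$.
\item Double Wishart matrices in the null case: $w(x)=x^a(1-x)^c$ on $(0,1)$, where $a$ and $c$ depend in the same way on the two numbers of degrees of freedom.
\end{enumerate}
We assume that $a$ and $c$ are nonnegative integers. For real matrices this is a parity condition on the degrees of freedom. An exponent that does not occur is taken to be $0$.

Let $S=\{i_1<\dots<i_L\}\subseteq\{1,\dots,M\}$ be nonempty, and let $y_1\ge\dots\ge y_L$ lie in the closed support of $w$. We denote by $f_S(\y)$ the joint p.d.f.\ of $\lambda_{i_1},\dots,\lambda_{i_L}$, and by
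\[
P_S(\y)\triangleq\Pr\{\lambda_{i_1}>y_1,\dots,\lambda_{i_L}>y_L\}
\]
their joint tail probability. Put $i_0=0$ and $i_{L+1}=M+1$, and let $y_0$ and $y_{L+1}$ be the upper and lower ends of the support. In the integral that defines $f_S$, the interval $I_\ell\triangleq(y_{\ell+1},y_\ell)$ contains
\[
m_\ell\triangleq i_{\ell+1}-i_\ell-1\qquad(0\le\ell\le L)
\]
omitted eigenvalues.

\begin{definition}
Let $r=2$ for $\beta=1$ and $r=1$ for $\beta=2,4$, so that $r\beta$ is even. We set
\[
g=g(S)\triangleq\#\{1\le\ell\le L-1: m_\ell\ge r\},\qquad
\mu_\ell\triangleq\lfloor m_\ell/r\rfloor,\qquad D(S)\triangleq\prod_{\ell=0}^L(\mu_\ell+1).
\]
\end{definition}

\begin{definition}
To \emph{evaluate} $f_S$ or $P_S$ is to return its value within $2^{-b}$, given $M,a,c,S,b$ and a rational point $\y$. The \emph{size} of this task is $M+a+c+b+\max_{1\le\ell\le L}|y_\ell|$ plus the bit length of $\y$. We write $\poly$ for any quantity bounded by a fixed polynomial in the size of the task at hand.
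\end{definition}

The next lemma allows us to round irrational arguments and to remove normalizing factors, at the price of polynomially many extra digits. We will use it for this purpose without further mention.

\begin{lemma}\label{lem:reg}
We have $|\log K|\le\poly$, and $K$ can be computed to $b$ significant digits in polynomial time. The functions $f_S$ and $P_S$ are restrictions of entire functions of $\y$. At complex points of polynomially bounded modulus, these functions and their first derivatives are bounded by $e^{\poly}$.
\end{lemma}
\begin{proof}
The constant $K$ is an explicit product of gamma functions and powers, by Selberg's integral and its limits \cite{For}. In $f_S$, write a variable in a bounded interval $I_\ell$ as $y_{\ell+1}+(y_\ell-y_{\ell+1})s$ with $0<s<1$. In an unbounded interval write it as $y_1+s$ or $y_L-s$ with $s>0$. The domain no longer depends on $\y$. The integrand is entire in $\y$ and decays at least exponentially in the unbounded variables, which gives the extension and the bound. The function $P_S$ is a sum of at most $\binom{M+L}{L}\le4^M$ integrals of the same kind, one for each admissible distribution of the $M$ variables among the $I_\ell$. Cauchy's estimate bounds the derivatives.
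\end{proof}

We first give the upper bound. Let $n=M-L$ and $\tilde w(t)=w(t)\prod_{\ell=1}^L|t-y_\ell|^\beta$. Define matrices $\bm H_0,\dots,\bm H_L$ by
\[
(\bm H_\ell)_{i,j}\triangleq\begin{cases}
\int_{I_\ell}\int_{I_\ell}\sgn(s-t)\,s^it^j\,\tilde w(s)\tilde w(t)\,ds\,dt&\beta=1,\quad 0\le i,j<n\\[2pt]
\int_{I_\ell}t^{i+j}\,\tilde w(t)\,dt&\beta=2,\quad 0\le i,j<n\\[2pt]
\int_{I_\ell}(j-i)\,t^{i+j-1}\,\tilde w(t)\,dt&\beta=4,\quad 0\le i,j<2n.
\end{cases}
\]
For $\beta=1$, let $\bm V$ have one column $\big(\int_{I_\ell}t^i\tilde w(t)dt\big)_{0\le i<n}$ for each $\ell$ with $m_\ell$ odd. With $\bm H(\bm z)=\sum_{\ell=0}^L z_\ell\bm H_\ell$, let $\mathcal G(\bm z)$ be
\[
\Pf\begin{pmatrix}\bm H(\bm z)&\bm V\\-\bm V^T&\bm 0\end{pmatrix},\qquad \det\bm H(\bm z),\qquad \Pf\bm H(\bm z)
\]
for $\beta=1,2,4$, respectively.

\begin{theorem}\label{th:upper}
The joint p.d.f.\ of $\lambda_{i_1},\dots,\lambda_{i_L}$ is
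\begin{equation}\label{eq:upper}
f_S(\y)=\frac{K\Delta(\y)^\beta\prod_{\ell=1}^Lw(y_\ell)}{D(S)}\,\Big|\sum_{\bm z}z_0z_1\cdots z_L\,\mathcal G(\bm z)\Big|,
\end{equation}
where the sum is over the $D(S)$ complex vectors with $z_\ell^{\mu_\ell+1}=1$ for all $\ell$. It can be evaluated in time $D(S)\,\poly$, and
\[
D(S)\le\min\big\{(M+1)^2(M/g)^g,\ 3^{(M+1)/3}\big\},
\]
with $(M/g)^g=1$ for $g=0$. The tail probability $P_S$ can be evaluated in time $(2M/L)^{O(L)}\poly$.
\end{theorem}
\begin{proof}
We have $f_S=K\Delta(\y)^\beta\prod_\ell w(y_\ell)\,Z$, where $Z$ is the integral of $\Delta(\bm t)^\beta\prod_i\tilde w(t_i)$ over the decreasing vectors $\bm t$ with $m_\ell$ coordinates in $I_\ell$. We claim that $\mathcal G$ is homogeneous of degree $\sum\mu_\ell$, and that its coefficient of $\prod z_\ell^{\mu_\ell}$ is $\pm Z$. For $\beta=2,4$ this follows from the identities of Andr\'eief and de Bruijn \cite{For,dB}, applied to the weight that equals $z_\ell\tilde w$ on $I_\ell$.

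For $\beta=1$, put $\theta(t)=\tilde w(t)(1,t,\dots,t^{n-1})$. Then $\pm Z$ is the top coefficient of the exterior product, over $\ell$, of the ordered integrals of $\theta(t_1)\wedge\dots\wedge\theta(t_{m_\ell})$ on $I_\ell$. Let $v_\ell$ and $\Omega_\ell$ be these integrals for one and for two variables. By de Bruijn's identity, the $\ell$th factor is $\Omega_\ell^{\mu_\ell}/\mu_\ell!$ for even $m_\ell$, and $v_\ell\wedge\Omega_\ell^{\mu_\ell}/\mu_\ell!$ for odd $m_\ell$. The top coefficient of $\big(\bigwedge_{m_\ell\text{ odd}}v_\ell\big)\wedge\exp\big(\sum z_\ell\Omega_\ell\big)$ is $\pm\mathcal G(\bm z)$, which proves the claim.

The average over roots of unity in \eqref{eq:upper}, a device used for permanents in \cite{AH}, retains the monomials whose exponents are congruent to $\mu_\ell$ modulo $\mu_\ell+1$. These exponents are at least $\mu_\ell$, so by homogeneity they equal $\mu_\ell$. This proves \eqref{eq:upper}.

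The matrix entries are computed in polynomial time by truncating the domain, replacing the exponential by a Taylor polynomial, and integrating exactly. They are bounded by $e^{\poly}$, so polynomially many digits suffice. The bounds on $D(S)$ follow from $\sum_\ell(m_\ell+1)=M+1$, the arithmetic-geometric mean inequality, and $k\le3^{k/3}$ for integers $k$.

Finally, the generating polynomial of the numbers of eigenvalues in $I_1,\dots,I_L$ is one determinant or Pfaffian, by the same identities. It has degree at most $M$, so it can be interpolated from its values at the $\binom{M+L}{L}$ nonnegative integer points with sum at most $M$. The probability $P_S$ is a sum of some of its coefficients.
\end{proof}

The main result shows that each subset can encode permanents of a size proportional to $g$, or to $L$.

\begin{theorem}\label{th:main}
Fix $\beta\in\{1,2,4\}$ and one of the three ensembles. There is a deterministic algorithm with the following property. It is given $M$, $a$, any $S\subseteq\{1,\dots,M\}$, and a square matrix $\bm A$ with entries in $\{-1,0,1\}$, specified by its $E\ge1$ nonzero entries. It computes $\per\bm A$ in time polynomial in $M+a$,
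\begin{enumerate}
\item[(i)] using an oracle that evaluates $f_S$, provided $g(S)\ge2E$;
\item[(ii)] using an oracle that evaluates $P_S$, provided $L\ge5E$.
\end{enumerate}
All oracle calls have polynomial size and use the given $M$, $a$ and $S$. In the double Wishart case the values of $c$ are chosen by the algorithm.
\end{theorem}
\begin{proof}
The proof occupies Section \ref{sec:proof}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We first treat Wishart matrices, for which $y_{L+1}=0$. The distribution is then a finite sum of exponentials with polynomial coefficients, and each term records how many variables move from one end of an interval $I_\ell$ to the other. By interpolation we can use these polynomials outside the ordered region. There we arrange the points $y_\ell$ in distant clusters, which represent the rows and the columns of $\bm A$. The repulsion between eigenvalues selects the terms that correspond to permutations. The other two ensembles are reduced to the Wishart case in Lemma \ref{lem:transfer}.

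We start from two elementary identities. The first is a signed cone decomposition of the kind used in \cite{Law}.

\begin{lemma}\label{lem:elem}
(a) For $y>y'$ and almost all $\bm t$,
\[
\ind\{y>t_1>\dots>t_m>y'\}=\sum_{j=0}^m(-1)^j\,\ind\{y<t_1<\dots<t_j\}\,\ind\{t_{j+1}>\dots>t_m>y'\}.
\]
(b) Let an integrable function on $(y,\infty)^d$ be multiplied by $(-1)^\beta$ when two variables are exchanged. Divide the variables into consecutive blocks of sizes $d_1,\dots,d_k$. The integral over the region where each block is decreasing equals $\sh(d_1,\dots,d_k)$ times the integral over $t_1>\dots>t_d$, where
\[
\sh(d_1,\dots,d_k)=\begin{cases}
d!/\prod_i d_i!&\beta=2,4\\
\lfloor d/2\rfloor!/\prod_i\lfloor d_i/2\rfloor!&\beta=1\text{ and at most one $d_i$ is odd}\\
0&\beta=1\text{ and at least two $d_i$ are odd.}
\end{cases}
\]
\end{lemma}
\begin{proof}
(a) Put $t_0=y$, and let $B_j$ be the indicator of $t_0<\dots<t_j>t_{j+1}>\dots>t_m>y'$. The $j$th product of indicators equals $B_j+B_{j+1}$ for $j<m$, and $B_m$ for $j=m$. The sum telescopes to $B_0$.

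(b) The factor is the sum of $q^{\#\text{inversions}}$ over the shuffles of the blocks, at $q=(-1)^\beta$. This is the Gaussian multinomial coefficient $[d]_q!/\prod[d_i]_q!$. As $q\to-1$ we have $[2i+1]_q\to1$ and $[2i]_q/(1+q)\to i$, which gives the stated values.
\end{proof}

We treat the two parts of the theorem together, and call them the density case and the tail case. For $1\le\ell\le L$ set
\[
\begin{array}{lllll}
\text{density case:}&Z\triangleq f_S\big/\big(K\Delta(\y)^\beta\prod_\ell w(y_\ell)\big),&n=M-L,&h_\ell=\beta,&n^0_\ell=m_{\ell-1};\\[3pt]
\text{tail case:}&Z\triangleq P_S/K,&n=M,&h_\ell=0,&n^0_\ell=m_{\ell-1}+1.
\end{array}
\]
In both cases set $h_{L+1}=a$ and $n^0_{L+1}=m_L$. Up to a known sign that does not depend on $\y$, which we absorb in $Z$,
\begin{equation}\label{eq:Pi}
Z(\y)=\int_{\mathcal D}\Pi(\bm t,\y)\,e^{-\sum t_i}\,d\bm t,\qquad
\Pi(\bm t,\y)\triangleq\Delta(\bm t)^\beta\prod_{i=1}^n\prod_{\ell=1}^{L+1}(t_i-y_\ell)^{h_\ell}.
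\end{equation}
Here $\mathcal D$ consists of the positive decreasing vectors with $m_\ell$ coordinates in each $I_\ell$ in the density case, and with $t_{i_\ell}>y_\ell$ for all $\ell$ in the tail case. We say that the first $n_1^0$ variables have \emph{home} $y_1$, the next $n^0_2$ have home $y_2$, and so on. For $\bm k\in\mathbb R^L$ we write $(\nabla\bm k)_\ell=k_\ell-k_{\ell+1}$, with $k_{L+1}=0$.

\begin{lemma}\label{lem:exp}
There are polynomials $Q_\jj$, of degree at most $\deg\Pi$, such that for $y_1>\dots>y_L>0$
\begin{equation}\label{eq:exp}
Z(\y)=e^{-\sum_\ell n_\ell^0y_\ell}\sum_{\jj\in\{0,\dots,M\}^L}Q_\jj(\y)\,e^{-\langle\jj,\nabla\y\rangle}.
\end{equation}
Let $\mathcal L\subseteq\{1,\dots,L-1\}$ contain no two consecutive integers, and let $\jj$ vanish outside $\mathcal L$. Then $Q_\jj=0$ unless $j_\ell\le n^0_{\ell+1}$ for all $\ell$. If these inequalities hold, attach every variable to its home, except that the first $j_\ell$ variables with home $y_{\ell+1}$ are moved to $y_\ell$. Write $t_i$ as $s_i$ plus the point to which it is attached. Then
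\begin{equation}\label{eq:Q}
Q_\jj(\y)=\prod_\ell(-1)^{j_\ell+\beta j_\ell(j_\ell-1)/2}\int\Pi(\bm t,\y)\,e^{-\sum s_i}\,d\bm s.
\end{equation}
The integral is over the positive $s_i$ such that, at each point, the variables that stayed are decreasing and those that arrived are decreasing. In the tail case, those that arrived at $y_\ell$ must also exceed $t_{i_\ell}$, which is the last of those that stayed.
\end{lemma}
\begin{proof}
Consider the integral of $\Pi e^{-\sum t_i}$ over a cell defined by a total order of the positive variables $t_i$ and the points $y_\ell$. Apply Lemma \ref{lem:elem}(a) in each of $I_1,\dots,I_L$. In every resulting term, a variable from $I_\ell$ ranges over a half line starting at $y_\ell$ or at $y_{\ell+1}$, and a variable from $I_0$ over the half line starting at $y_1$. After translation the term is a polynomial times $e^{-\sum n_\ell y_\ell}$, where $n_\ell$ variables start at $y_\ell$. Moreover, $n_1+\dots+n_\ell$ is at least the number of variables that exceed $y_\ell$ in the cell.

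On $\mathcal D$ this number is at least $n_1^0+\dots+n_\ell^0$. Putting $j_\ell=\sum_{k\le\ell}(n_k-n_k^0)$ and summing by parts, we obtain \eqref{eq:exp}. The $Q_\jj$ are unique, since distinct exponentials are linearly independent over the polynomials.

In the density case $\mathcal D$ is a single cell. We obtain \eqref{eq:Q} by reversing the order of the $j_\ell$ moved variables, which gives the sign $(-1)^{\beta j_\ell(j_\ell-1)/2}$.

In the tail case, $\mathcal D$ is defined by two conditions: the variables with home $y_\ell$ are decreasing and exceed $y_\ell$, and $t_{i_\ell}>t_{i_\ell+1}$ whenever $i_\ell<M$. Delete the second condition for all $\ell\notin\mathcal L$. In each cell that is added, more than $i_\ell$ variables exceed $y_\ell$ for some $\ell\notin\mathcal L$. Such a cell contributes only terms with $j_\ell\ge1$ for that $\ell$, so the polynomials in question are unchanged. For each $\ell\in\mathcal L$, apply Lemma \ref{lem:elem}(a) to the variables with home $y_{\ell+1}$, taking $y=t_{i_\ell}$ and $y'=y_{\ell+1}$. The variable $t_{i_\ell}$ is not moved, because $\ell-1\notin\mathcal L$. Reversing the moved variables gives \eqref{eq:Q}.
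\end{proof}

For example, for $M=L=2$, $\beta=2$ and $a=0$, the lemma gives
\[
P_S(\y)=e^{-y_1-y_2}\big[(y_1-y_2)^2+2-e^{-(y_1-y_2)}\big].
\]
In general \eqref{eq:exp} has exponentially many terms. Along a bounded number of integer directions, however, we can separate the polynomials from the exponentials.

\begin{lemma}\label{lem:interp}
Let $\bm k,\bm k',\bm\nu_1,\dots,\bm\nu_4\in\mathbb Z^L$ and $\y^*\in\mathbb R^L$ have polynomially bounded entries, with $\y^*$ computable to $b$ digits in polynomial time. With the oracle, all coefficients of the Laurent polynomial
\[
\mathcal F(T,U;\zeta_1,\dots,\zeta_4)\triangleq\sum_\jj Q_\jj(\y^*+T\bm k+U\bm k')\,e^{-\langle\jj,\nabla\y^*\rangle}\prod_{p=1}^4\zeta_p^{\langle\jj,\bm\nu_p\rangle}
\]
can be computed within $2^{-b}$ in polynomial time.
\end{lemma}
\begin{proof}
Define integer vectors by $\nabla\bm k_p=\bm\nu_p$ for $p\le4$, $\bm k_5=\bm k$, $\bm k_6=\bm k'$ and $\nabla\bm k_7=(1,\dots,1)$. Put $\y(\bm\tau)=\y^*+\sum_{p=1}^7\tau_p\bm k_p$ and
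\[
\widetilde{\mathcal F}(\bm\tau;\bm\zeta)=\sum_\jj Q_\jj(\y(\bm\tau))\,e^{-\langle\jj,\nabla\y^*\rangle}\prod_{p=1}^7\zeta_p^{\langle\jj,\nabla\bm k_p\rangle}.
\]
Since $\mathcal F$ is a specialization of $\widetilde{\mathcal F}$, it suffices to find the coefficients of the latter. All its exponents have modulus at most some $d\le\poly$. By \eqref{eq:exp}, the oracle gives its value at $\zeta_p=e^{-\tau_p}$ whenever all entries of $\nabla\y(\bm\tau)$ are at least $1$.

The $d'=(d+1)(2d+1)$ sequences $x\mapsto x^i2^{-kx}$, with $0\le i\le d$ and $|k|\le d$, form a basis of solutions of a linear recurrence of order $d'$ with nonzero characteristic roots. They are therefore independent on any $d'$ consecutive integers. Take $\tau_p=x_p\log2$, with integers $0\le x_p<d'$ for $p\le6$ and $x_0\le x_7<x_0+d'$. A sufficiently large $x_0\le\poly$ makes all entries of $\nabla\y(\bm\tau)$ at least $1$ on this grid.

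The coefficients, multiplied by powers of $\log2$, then solve a nonsingular linear system of order $(d')^7$, whose matrix has rational entries of polynomial bit length. Its inverse is computable in polynomial time and has norm at most $e^{\poly}$. Hence polynomially many digits of the values suffice.
\end{proof}

The next lemma is the core of the proof. We may assume that $\bm A$ has no zero row or column, since otherwise $\per\bm A=0$.

In the tail case we first replace $S$ by the set of its elements of the more frequent parity. This is allowed, because a discarded index can be given the threshold of the next larger retained index, or the threshold $0$ if there is none. After this replacement $L\ge2E+1$, and $m_1,\dots,m_{L-1}$ are odd.

\begin{lemma}\label{lem:per}
One can construct in polynomial time data as in Lemma \ref{lem:interp}, an integer $\alpha_0$, and a constant $\kappa\ne0$ with $\big|\log|\kappa|\big|\le\poly$, such that the coefficient of $T^{\alpha_0}U^0$ in
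\begin{equation}\label{eq:subst}
\mathcal F\big(T,U;\,T,\,U^{-1/r},\,e^{\mathrm i\pi/r},\,0\big)
\end{equation}
is $\kappa\per\bm A$.
\end{lemma}
\begin{proof}
\emph{Construction.} Assign to the nonzero entries $(u,v)$ of $\bm A$ distinct indices $\ell(u,v)\in\{1,\dots,L-1\}$, no two of them consecutive, with $n^0_{\ell(u,v)+1}\ge r$. Call their set $\mathcal L$. In the density case we use every second one of the $g\ge2E$ indices with $m_\ell\ge r$. In the tail case we use $\mathcal L=\{2,4,\dots,2E\}$. Let $\bm\nu_4$ be the indicator of the complement of $\mathcal L$. Setting $\zeta_4=0$ then leaves only the $\jj$ that vanish outside $\mathcal L$, for which \eqref{eq:Q} holds. We write $j_{uv}=j_{\ell(u,v)}$.

Partition the points $y_1,\dots,y_{L+1}$ into \emph{clusters}. The cluster $\mathsf R_u$ consists of the points $y_{\ell(u,v)}$ of row $u$, and the cluster $\mathsf C_v$ of the points $y_{\ell(u,v)+1}$ of column $v$. Each remaining point, including the origin $y_{L+1}$, is a cluster by itself. Thus $j_{uv}$ variables move from $\mathsf C_v$ to $\mathsf R_u$.

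Divide the clusters into \emph{sites}. Each point is a site by itself, with one exception: in each row cluster, the points $y_\ell$ with $m_{\ell-1}$ even form a single site. The exception does not occur in the tail case.

Number the clusters $0,1,2,\dots$, and likewise the sites, giving the origin the number $0$ in both lists. We identify clusters and sites with their numbers. Let $k_\ell$ be the cluster and $k'_\ell$ the site of $y_\ell$. We study $Q_\jj$ at $\y=\y^*+T\bm k+U\bm k'$, where $\y^*$ vanishes outside the column clusters and will be chosen at the end. The points of one site then coincide.

For a site or a cluster $X$, let $n_X$ be the number of variables attached to it, and let $h_X$ be the sum of the $h_\ell$ over its points. The number of linear factors of $\Pi$ that join two disjoint such sets $X,X'$, counted with multiplicity, is
\[
\epsilon(X,X')=\beta n_Xn_{X'}+h_Xn_{X'}+h_{X'}n_X.
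\]

\emph{Step 1: the degree in $T$ fixes the row and column sums.} Only the factors that join different clusters contain $T$. Therefore $\deg_TQ_\jj$ is at most
\[
\alpha(\jj)\triangleq\sum_{X<X'}\epsilon(X,X')=\text{const}-\sum_X\Big(\frac\beta2n_X^2+h_Xn_X\Big),
\]
where the sums are over clusters. Let $n_X^*$ be the number of variables with home in $X$, increased by $r$ for a row cluster and decreased by $r$ for a column cluster. Since $\bm A$ is square, $\sum_Xn^*_X=n$. The differences $\delta_X=n_X-n_X^*$ are
\[
\delta_{\mathsf R_u}=\sum_vj_{uv}-r,\qquad\delta_{\mathsf C_v}=r-\sum_uj_{uv},
\]
and zero for the other clusters. Let $\alpha^*$ be the value of $\sum_{X<X'}\epsilon(X,X')$ at $n_X=n_X^*$, and put $\omega_X=\beta n_X^*+h_X$. Then
\[
\alpha(\jj)=\alpha^*-\sum_X\omega_X\delta_X-\frac\beta2\sum_X\delta_X^2.
\]
Let $\bm\nu_1$ have the entry $\omega_{\mathsf R_u}-\omega_{\mathsf C_v}$ at $\ell(u,v)$, and zeros elsewhere. We obtain
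\[
\alpha(\jj)+\langle\jj,\bm\nu_1\rangle=\alpha_0-\frac\beta2\sum_X\delta_X^2,\qquad
\alpha_0\triangleq\alpha^*+r\sum_u\omega_{\mathsf R_u}-r\sum_v\omega_{\mathsf C_v}.
\]
Hence $\jj$ can contribute to the coefficient of $T^{\alpha_0}$ in \eqref{eq:subst} only if all row and column sums of $(j_{uv})$ equal $r$. It then contributes through the coefficient of $T^{\alpha^*}$ in $Q_\jj$.

\emph{Step 2: only permutations remain.} If $r=1$, such a matrix $(j_{uv})$ is a permutation matrix. Let $r=2$, so that $\beta=1$, and suppose that some row contains two entries equal to $1$.

If one of them has an index $\ell$ with $m_{\ell-1}$ odd, then \eqref{eq:Q} contains two blocks of odd sizes $m_{\ell-1}$ and $1$ on the same half line. This half line starts at $y_\ell$ in the density case, and at $t_{i_\ell}$ in the tail case. Otherwise both moved variables arrive at the common site of the row, and give two blocks of size $1$ on the same half line. In either situation $Q_\jj=0$ by Lemma \ref{lem:elem}(b).

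So, for every $\beta$, the remaining $(j_{uv})$ are $r$ times the matrix of a permutation $\varpi$ supported on the nonzero entries of $\bm A$.

\emph{Step 3: the weight of a permutation.} Order the monomials first by their degree in $T$, and then by their degree in $U$. A linear factor of $\Pi$ that joins clusters $X\ne X'$ has leading term $\pm(X'-X)T$. A factor that joins sites $\sigma\ne\sigma'$ of one cluster has leading term $\pm(\sigma'-\sigma)U$. A factor within a site is exactly $s_i-s_{i'}$ or $s_i$.

By Lemma \ref{lem:elem}(b), the factors within the site $\sigma$ integrate to $\sh_\sigma\Lambda(n_\sigma,h_\sigma)$, where \cite{For}
\[
\Lambda(d,h)\triangleq\int_{s_1>\dots>s_d>0}\Delta(\bm s)^\beta\prod_is_i^he^{-s_i}\,d\bm s
=\frac1{d!}\prod_{k=0}^{d-1}\frac{\Gamma(h+1+k\beta/2)\,\Gamma(1+(k+1)\beta/2)}{\Gamma(1+\beta/2)}.
\]
Here $\sh_\sigma=1$ outside the row clusters. In a row cluster it is formed from the block sizes $m_{\ell-1}$ and $j_\ell$ of the points $y_\ell$ of $\sigma$. In the tail case we first move $t_{i_\ell}$ past the variables that arrived, which does not change the sign because $\beta j_\ell$ is even. For $\beta=1$, at most one of the block sizes at a site is odd, by the definition of the sites. Thus $\sh_\sigma>0$ in all cases, and the leading term of $Q_\jj$ is
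\begin{equation}\label{eq:lead}
\pm T^{\alpha^*}\prod_{X<X'}(X'-X)^{\epsilon(X,X')}\prod_XW_X,
\end{equation}
where
\[
W_X\triangleq\prod_{\sigma<\sigma'\text{ in }X}\big((\sigma'-\sigma)U\big)^{\epsilon(\sigma,\sigma')}\prod_{\sigma\text{ in }X}\sh_\sigma\Lambda(n_\sigma,h_\sigma).
\]

The sign in \eqref{eq:lead} does not depend on $\varpi$. To see this, call the first $r$ variables with home $y_{\ell(u,v)+1}$ a packet. The variables of a packet have consecutive indices and, whether moved or not, are attached to the same point. The factors that join a packet to a variable, or to one of $y_1,\dots,y_L$, at another site therefore have equal leading terms. Their number is $r\beta$ or $0$, which is even. The factors that join a packet to the origin have positive leading terms. The factors that involve no packet do not depend on $\varpi$, and neither does the sign in front of \eqref{eq:Q}.

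The first product in \eqref{eq:lead} is also independent of $\varpi$, because $n_X=n_X^*$ for all clusters. So are the numbers $W_X$ for the clusters that are neither rows nor columns. Let $\kappa$ be the product of these quantities and of the sign.

Finally, $W_{\mathsf R_u}$ depends only on the entry that $\varpi$ selects in row $u$, and $W_{\mathsf C_v}$ only on the entry it selects in column $v$. When this entry is $(u,v)$, write $W_{\mathsf R_u}W_{\mathsf C_v}=\rho_{uv}U^{\gamma_{uv}}$. Then \eqref{eq:lead} equals
\begin{equation}\label{eq:lead2}
\kappa\,T^{\alpha^*}\prod_{(u,v)\in\varpi}\rho_{uv}U^{\gamma_{uv}}.
\end{equation}
The numbers $\kappa\neq0$, $\rho_{uv}>0$ and $\gamma_{uv}$ are explicit and do not depend on $\y^*$. The integers $\gamma_{uv}$ and the logarithms of $|\kappa|$ and $\rho_{uv}$ are polynomially bounded in modulus.

\emph{Step 4: removing the weights.} Choose $y^*_{\ell(u,v)+1}=-(\log\rho_{uv})/r$. Let $\bm\nu_2$ have the entry $\gamma_{uv}$ at $\ell(u,v)$, and let $\bm\nu_3$ have the entry $1$ at those $\ell(u,v)$ for which $A_{uv}=-1$. Their other entries are zero. For the term of $\varpi$,
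\[
e^{-\langle\jj,\nabla\y^*\rangle}\,U^{-\langle\jj,\bm\nu_2\rangle/r}\,e^{\mathrm i\pi\langle\jj,\bm\nu_3\rangle/r}
=\prod_{(u,v)\in\varpi}\rho_{uv}^{-1}\,U^{-\gamma_{uv}}A_{uv}.
\]
By \eqref{eq:lead2}, this term contributes $\kappa\prod_{(u,v)\in\varpi}A_{uv}$ to the coefficient of $T^{\alpha_0}U^0$. Summing over $\varpi$ proves the lemma.
\end{proof}

By Lemma \ref{lem:interp} we can compute this coefficient within $|\kappa|/4$ in polynomial time. Dividing by $\kappa$ and rounding gives $\per\bm A$. This proves Theorem \ref{th:main} for Wishart matrices. Neither $g(S)$ nor $L$ changes when $M$ is replaced by $i_L$, so the next lemma completes the proof.

\begin{lemma}\label{lem:transfer}
For both $f_S$ and $P_S$, the following reductions run in polynomial time.
\begin{enumerate}
\item[(a)] Wishart evaluation with parameters $M,a,S$ reduces to double Wishart evaluation with the same $M,a,S$ and polynomially bounded values of $c$.
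\item[(b)] Wishart evaluation with dimension $i_L$, exponent $0$ and subset $S$ reduces to Gaussian evaluation with dimension $M$ and subset $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\y$ be the Wishart argument, let $N$ be a large integer, and put $\eta=1/N$. In (a) we take $c=N$, evaluate at $\eta\y$, and substitute $x_i=\eta t_i$. Up to an explicit factor, the integrand becomes
\[
\Delta(\bm t)^\beta\prod_it_i^a(1-\eta t_i)^{1/\eta}.
\]
In (b) we evaluate at the point with coordinates $N+\eta y_\ell$. We substitute $x_i=N+\eta t_i$ for $i\le i_L$, and collect the other variables in a vector $\bm x'$. Up to an explicit factor, the integrand becomes
\[
\Delta(\bm t)^\beta\prod_ie^{-t_i-\eta^2t_i^2/2}\cdot\Delta(\bm x')^\beta\prod_ke^{-x_k'^2/2}\cdot\prod_{i,k}(1-\eta x'_k+\eta^2t_i)^\beta.
\]
In both cases $t_i\ge0$, and the logarithm of the explicit factor is bounded in modulus by a polynomial in $N+M+a$. At $\eta=0$ the integral is the required Wishart integral. In (b) it is multiplied by the known Gaussian normalization in dimension $M-i_L$.

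We reach $\eta=0$ by Richardson extrapolation. Let $d$ be a large integer and put $\Theta=d^2>y_1+2$. In what follows, $\poly$ does not depend on $d$ or $N$. Both integrands are bounded by $(2+\sum t_i+\sum|x'_k|)^{\poly}e^{-\sum t_i-\sum x_k'^2/2}$. Restricting all variables to modulus at most $\Theta$ therefore changes the integral by at most $e^{\poly-\Theta/2}$, also at $\eta=0$.

For $N>\Theta$ the restricted domain does not depend on $N$. The restricted integral is holomorphic in $\eta$ on $|\eta|\le\Theta^{-2}$, and is bounded there by $\Theta^{\poly}$. Its Taylor polynomial of degree $d-1$ thus approximates it within $\Theta^{\poly}20^{-d}$ for $|\eta|\le\Theta^{-2}/20$.

Use the oracle at $N=20k\Theta^2$, for $k=1,\dots,d$. The Lagrange weights for extrapolating from these nodes to $\eta=0$ are
\[
\frac{(-1)^{d-k}k^{d-1}}{(k-1)!\,(d-k)!},
\]
and their moduli have sum at most $(2e)^d$. Apart from the oracle error, which we can make as small as needed, the total error is at most $(2e)^d\big(e^{\poly-d^2/2}+d^{\poly}20^{-d}\big)$. A polynomially large $d$ gives any required polynomial number of digits.
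\end{proof}

\section{Some applications of Theorems \ref{th:upper} and \ref{th:main}}

In this section $\beta$, the ensemble and $a$ are fixed. For double Wishart matrices, $c$ is part of the input. We use two known facts. The permanent of $\{0,1\}$ matrices is \#P-hard \cite{Val}. Under the counting exponential time hypothesis (\#ETH), the permanent of $\{-1,0,1\}$ matrices with $E$ nonzero entries cannot be computed in time $2^{o(E)}$ \cite{Dell}. This hypothesis states that, for some $\delta>0$, no deterministic algorithm counts the satisfying assignments of $3$-CNF formulas with $k$ variables in time $2^{\delta k}$.

\subsection{Arbitrary sequences of subsets}

\begin{theorem}\label{th:seq}
Let the sets $S_M\subseteq\{1,\dots,M\}$ be computable in time polynomial in $M$. Put $\chi_M=g(S_M)$ for the evaluation of $f_{S_M}$, and $\chi_M=|S_M|$ for the evaluation of $P_{S_M}$.
\begin{enumerate}
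\item[(i)] If $\chi_M$ is bounded, evaluation takes polynomial time. If $\chi_M=o(M)$, it takes time $2^{o(M)}\poly$.
\item[(ii)] If $\chi_M\ge M^\delta$ for some $\delta>0$ and all large $M$, evaluation is \#P-hard under polynomial time Turing reductions.
\item[(iii)] Assume \#ETH. If $\chi_M/\log M\to\infty$ and $\chi_{M+1}=O(\chi_M)$, no deterministic algorithm evaluates in time $2^{o(\chi_M)}\poly$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{th:upper}. Given a matrix with $E$ nonzero entries, take the least $M$ with $\chi_M\ge5E$ and apply Theorem \ref{th:main}. In (ii), this $M$ is polynomial in $E$. In (iii), $\chi_M=O(\chi_{M-1})=O(E)$ and $\log M=o(E)$. The permanent would then be computed in time $2^{o(E)}$.
\end{proof}

Suppose that a formula consists of polynomially many determinants or Pfaffians of polynomial order, with entries that can be evaluated in polynomial time. Such a formula is a polynomial time algorithm. In case (ii), therefore, none exists unless all problems in \#P can be solved in polynomial time.

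\subsection{Every $q$th eigenvalue}

\begin{theorem}
Fix $q\ge1$ and let $S_M$ be the set of multiples of $q$ in $\{1,\dots,M\}$. If $q=1$, or if $\beta=1$ and $q=2$, then $f_{S_M}$ can be evaluated in polynomial time. In all other cases its evaluation is \#P-hard. The evaluation of $P_{S_M}$ is \#P-hard for all $q$ and $\beta$. Each of these hard problems can be solved in time $2^{O(M)}\poly$ and, under \#ETH, not in time $2^{o(M)}\poly$.
\end{theorem}
\begin{proof}
Here $L=\lfloor M/q\rfloor$ and $m_1=\dots=m_{L-1}=q-1$. Hence $g=0$ if $q\le r$, and $g=L-1$ otherwise. Apply Theorems \ref{th:upper} and \ref{th:seq}.
\end{proof}

In this computational sense, integration over alternate eigenvalues of real matrices \cite{MD,FR} has no counterpart for complex or quaternion matrices, or for longer periods. The case $q=1$ shows that the tail probability of the whole spectrum is hard, although its density \eqref{eq:jpdf} is explicit. For the order statistics of independent, identically distributed variables, the same probability is a single determinant \cite{Ste}.

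\subsection{Spectra drawn from the ensemble}

The points used in Section \ref{sec:proof} lie far in the tails. We now show that typical points are no easier. The argument follows the random self-reduction of the permanent \cite{Lip,AA}, with a numerically stable form of Berlekamp--Welch decoding (compare \cite{BFLL}).

\begin{theorem}\label{th:avg}
Let $F$ be $f_S$ or $P_S$, for given $M,a,c,S$. Suppose that, for every $b$, an oracle returns $F(\y)$ within $2^{-b}$ with probability at least $9/10$, when $\y$ is $(\lambda_{i_1},\dots,\lambda_{i_L})$ rounded down to multiples of $2^{-b}$. With this oracle, a randomized polynomial time algorithm evaluates $F$ at any given point, with exponentially small probability of failure.

Consequently, in Theorem \ref{th:seq}(ii), evaluation in this weaker sense, for all $M$ and all $c$, is \#P-hard under randomized reductions.
\end{theorem}
\begin{proof}
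Let $\y$ be the given point. Draw $\bm Y$ with density $f_S$, and put
\[
\bm Y_s=(1-s)\bm Y+s\y,\qquad\psi(s)=F(\bm Y_s),
\]
so that $\psi(1)=F(\y)$. With probability at least $0.999$, $\bm Y$ lies in a fixed box of polynomial side. In that event, Lemma \ref{lem:reg} gives $|\psi|\le B=e^{\poly}$ on the disc $|s|\le\varrho\triangleq2\cdot216^3$.

For $0\le s<1$, the map $\bm x\mapsto(1-s)\bm x+s\y$ sends the ordered region into itself. The overlap of the densities of $\bm Y$ and $\bm Y_s$ is therefore
\[
\int\min\big\{f_S(\bm x),\,(1-s)^Lf_S((1-s)\bm x+s\y)\big\}\,d\bm x\ \ge\ 0.999-s\,e^{\poly},
\]
where we integrate over the ordered region and use Lemma \ref{lem:reg} on the box. Choose a rational $s_0<1$, with $s_0\ge e^{-\poly}$, such that the total variation distance is at most $0.005$ for $0\le s\le s_0$.

Let $p(x)$ be the Taylor polynomial of degree $d$ of $\psi(s_0x)$. It differs from $\psi(s_0x)$ by at most $\varepsilon/2$ on $[0,1]$, where $\varepsilon=4B(s_0/\varrho)^{d+1}$. Also $|p(1/s_0)-\psi(1)|\le B2^{-d}$.

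Put $N=3d+1$ and $x_i=i/N$ for $1\le i\le N$. Query the oracle at the rounded points $\bm Y_{s_0x_i}$, with enough digits that a correct answer $v_i$ satisfies $|v_i-p(x_i)|\le\varepsilon$. The tridiagonal models \cite{DE,KN} sample $\bm Y$ to polynomially many digits in polynomial time. Since $f_S\le e^{\poly}$ on the box, these digits determine the rounded points except with probability $0.002$. Each answer is wrong with probability at most $0.105$. By Markov's inequality, more than $d$ answers are wrong with probability at most $0.315$. Thus, with probability at least $2/3$, the bounds above hold and at most $d$ answers are wrong.

We use the following consequence of Lagrange's formula. If a polynomial of degree at most $k<N$ is bounded by $1$ at $k+1$ of the nodes, then for $\Theta\ge1$ it is bounded on $[0,\Theta]$ by
\begin{equation}\label{eq:lag}
(2N\Theta)^k/k!\le6^N\Theta^k.
\end{equation}
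By linear programming, trying each $i_0$, find polynomials $p_1$ and $p_2$ of degrees at most $d$ and $2d$ such that
\[
p_1(x_{i_0})=1,\qquad|p_1(x_i)|\le1,\qquad|p_2(x_i)-v_ip_1(x_i)|\le\varepsilon\quad\text{for all }i.
\]
A solution exists: let $p_1$ vanish at the wrong answers, normalize it, and take $p_2=pp_1$.

For any solution, $|p_2-pp_1|\le2\varepsilon$ at $2d+1$ nodes. By \eqref{eq:lag}, it follows that $|p_1(x_i)|\,|v_i-p(x_i)|\le3\cdot6^N\varepsilon$ for all $i$. Again by \eqref{eq:lag}, at most $d$ nodes satisfy $|p_1(x_i)|<6^{-N}$. Interpolating the $v_i$ at $d+1$ of the other nodes gives $p(1/s_0)$ with error at most
\[
3\cdot216^N s_0^{-d}\,\varepsilon\le B2^{-d}.
\]
A polynomially large $d$ gives the required accuracy. The median of independent repetitions has exponentially small probability of failure.
\end{proof}

\section{Results for Correlated and Noncentral Complex Wishart Matrices}

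The framework of \cite{CZ} covers ordered densities of the form
\begin{equation}\label{eq:gen}
K\det\bm\Phi(\bm x)\,\det\bm\Psi(\bm x)\prod_{i=1}^M\xi(x_i).
\end{equation}
Here $\bm\Phi$ is $M\times M$ with columns $\bm\phi(x_i)$, and $\bm\Psi$ is $N\times N$, with $M$ columns $\bm\psi(x_i)$ followed by $N-M$ constant columns. This class includes correlated central and uncorrelated noncentral complex Wishart matrices. Both families contain the uncorrelated central case, so our lower bounds apply to any algorithm that covers either family. Formula \eqref{eq:upper} extends through a bordered form of Andr\'eief's identity (see also \cite{KG}).

\begin{lemma}\label{lem:gen}
Let $\bm G_\ell=\int_{I_\ell}\bm\phi(t)\bm\psi(t)^T\xi(t)\,dt$, assumed absolutely convergent. Let $\bm B$ have columns $\bm\phi(y_1),\dots,\bm\phi(y_L)$, and let $\bm C$ have columns $\bm\psi(y_1),\dots,\bm\psi(y_L)$ followed by the constant columns of $\bm\Psi$. For the density \eqref{eq:gen},
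\[
f_S(\y)=\left|\frac{K\prod_{\ell=1}^L\xi(y_\ell)}{\prod_{\ell=0}^L(m_\ell+1)}\sum_{\bm z}z_0\cdots z_L\det\begin{pmatrix}\sum_\ell z_\ell\bm G_\ell&\bm B\\ \bm C^T&\bm 0\end{pmatrix}\right|,
\]
where the sum is over the vectors with $z_\ell^{m_\ell+1}=1$ for all $\ell$.
\end{lemma}
\begin{proof}
Expression \eqref{eq:gen} is symmetric, so we may put the $M-L$ omitted variables first. Expand both determinants along their first $M-L$ columns. Apply Andr\'eief's identity to each pair of minors, with the weight that equals $z_\ell\xi$ on $I_\ell$. Up to a fixed sign, the result is the Laplace expansion of the bordered determinant. It is homogeneous of degree $M-L$ in $\bm z$, and the coefficient of $\prod z_\ell^{m_\ell}$ is extracted as in Theorem \ref{th:upper}.
\end{proof}

\subsection{Numerical examples}

For $N=M$, the formula of \cite{CZ} uses $M!/\prod_\ell m_\ell!$ determinants. The table compares this number with the number of determinants in Theorem \ref{th:upper} and Lemma \ref{lem:gen} for complex matrices. The last column gives the number of Pfaffians for real matrices in the null case.

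\begin{center}
\begin{tabular}{lcccc}
\hline
$S$&$M$&formula of \cite{CZ}&$D(S)$, $\beta=2$&$D(S)$, $\beta=1$\\
\hline
$\{2,4,\dots,20\}$&$20$&$2.4\times10^{18}$&$1024$&$1$\\
$\{3,6,\dots,30\}$&$30$&$2.6\times10^{29}$&$59049$&$1024$\\
$\{10,20,30\}$&$39$&$1.2\times10^{24}$&$10000$&$625$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

We have bounded the cost of high precision evaluation of the distribution of an arbitrary subset of the eigenvalues, for the three classical ensembles with integer exponents. In the double Wishart case the lower bound lets one exponent vary. The relevant parameter is $g$ for the density and $L$ for the tail probability. The factorial sums of \cite{CZ} can be replaced by sums of at most exponential length. Under \#ETH and the growth conditions of Theorem \ref{th:seq}(iii), exponential dependence on the parameter cannot be avoided. The upper and lower exponents agree up to a constant when the parameter is proportional to $M$.

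In general the two exponents differ by a factor of order $\log(2M/g)$, or $\log(2M/L)$. In particular, we have not decided whether polynomial time is possible for a slowly growing number of widely spaced eigenvalues.

\end{document}
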